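\documentclass{amsart}
\usepackage{amsmath,amssymb,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{OB}[theorem]{Observation}
\theoremstyle{remark}
\newtheorem{ex}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}

\newcommand{\ff}{\mathbb F}
\newcommand{\bg}{\beta_{\mathrm g}}
\newcommand{\dm}{d_{\max}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Core}{Core}

\begin{document}

\title[TPP triples with a nearly normal member]{Subgroup Triple Product Property triples\\with a nearly normal member}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\textsc{Hedtke} and \textsc{Murthy} proved that three subgroups $S,T,U$ of a finite group $G$ with the Triple Product Property (TPP) satisfy $|S||T||U|\le |G|$ if $S$ is normal, that is, if $[S,G]\le S$. We extend this theorem to the case that an iterated commutator $[S,G,\dots,G]$ lies in $S$.

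If $[S,G,G]\le S$, we obtain the sharp bound $|S||T||U|\le |G|\sqrt{d}$, where $d$ is the largest character degree of $G$, and we show that the triple gives no nontrivial bound for the exponent $\omega$ of matrix multiplication. In a nonabelian group of nilpotency class $2$, a subgroup TPP triple has size at most $|G|^{6/5}$ and at most $8/9$ of the sum of the cubes of the character degrees. Both bounds are attained. In a nilpotent group of class $c$ its size is at most $|G|^{3/(2+\eps_c)}$, where $\eps_c>0$ depends only on $c$. The tool for general $c$ is a divisibility theorem for the intersection of two subgroup orbits in a $p$-group.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Fast Matrix Multiplication and its Exponent}
\noindent The exponent $\omega$ is the infimum of all $r$ such that two complex $(n\times n)$ matrices can be multiplied with $\mathcal O(n^r)$ arithmetic operations. \textsc{Strassen} \cite{Strassen} discovered that $\omega<3$, and a recent preprint \cite{OpenAI} gives $\omega\le 9/4$. It is conjectured that $\omega=2$.

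\subsection{The Group-theoretic Approach}
\noindent All groups in this article are finite. \textsc{Cohn} and \textsc{Umans} \cite{CU} bound $\omega$ by means of three subsets of a group. We only consider the case of three subgroups.

\begin{defi}[subgroup TPP triple]
Subgroups $S,T,U$ of $G$ form a \emph{subgroup TPP triple} if $stu=1$ with $s\in S$, $t\in T$, $u\in U$ forces $s=t=u=1$. The triple has \emph{size} $|S||T||U|$ and \emph{ratio} $\rho:=|S||T||U|/|G|$. The largest size of such a triple is the \emph{TPP subgroup capacity} $\bg(G)$.
\end{defi}

The order of the three members is irrelevant \cite[Lem.~2.1]{CU}. Let $\{d_i\}$ be the character degrees of $G$, and put $\dm(G):=\max_i d_i$ and $D_r(G):=\sum_i d_i^r$. By \cite[Thm.~4.1]{CU},
\begin{equation}\label{eq:CU}
(|S||T||U|)^{\omega/3}\le D_\omega(G).
\end{equation}
To get $\omega<3$ from this, one needs a triple of size greater than $D_3(G)$. Triples of subsets can achieve that \cite{CKSU}. It has been conjectured that triples of subgroups cannot (see \cite[Sec.~1]{Hedtke}).

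\subsection{Earlier Bounds}
\noindent \textsc{Hedtke} and \textsc{Murthy} \cite[Thm.~3.5]{HM} showed that $\rho\le1$ if $S$ is normal in $G$. \textsc{Hedtke} \cite{Hedtke} deduced $\rho\le[S:\Core_G(S)]$. \textsc{Blasiak, Cohn, Grochow, Pratt} and \textsc{Umans} obtained $\rho\le[G:N_G(S)]$ in the proof of their normalizer barrier \cite[Thm.~3.6]{BCGPU}. The following number combines these two indices.

\begin{defi}[distance from normality]
For $S\le G$ let
\[
\mu_G(S):=\min_{S_0\unlhd S}\ [S:S_0]\cdot[G:N_G(S_0)].
\]
\end{defi}

Thus $\mu_G(S)=1$ iff $S$ is normal. The normalizer bound, applied to $(S_0,T,U)$, gives $\rho\le\mu_G(S)$.

For groups of nilpotency class $2$, \textsc{Murthy} \cite{Murthy} recently proved $\rho<[G:Z(G)]^{1/2}$. For $p$-groups of class $2$ he also proved $\rho\le p$ if $|G'|=p$, and $\rho\le1$ in certain cases with character degrees $1$ and $p$. \textsc{Blasiak, Church, Cohn, Grochow} and \textsc{Umans} \cite{BCCGU} showed that nilpotent groups of bounded class \emph{and bounded exponent} cannot yield $\omega=2$. Their result also covers subsets.

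\subsection{The Aim of this Work}
\noindent Put $[S,{}_0G]:=S$ and $[S,{}_{c}G]:=[[S,{}_{c-1}G],G]$. We replace normality by the condition $[S,{}_cG]\le S$. For $c=1$ this is normality. In a nilpotent group of class at most $c$ it holds for every subgroup. We write $S^G$ for the normal closure of $S$, and
\[
\eps_c:=2^{-2^c-c}.
\]

\begin{theorem}\label{th:main}
Let $(S,T,U)$ be a subgroup TPP triple of ratio $\rho$ in a finite group $G$, and let $[S,{}_cG]\le S$ for some $c\ge1$.
\begin{enumerate}
\item We have $\rho\le\mu_G(S)^{1-\eps_c}$.
\item If $S^G/\Core_G(S)$ is abelian, then $\rho\le\dm(G)^{1-2^{1-c}}$.
\item If $c=2$, then
\[
\rho\le\min\Big\{\sqrt{\dm(G)},\ \sqrt{\mu_G(S)},\ [S^G:S]\Big\}
\qquad\text{and}\qquad |S||T||U|\le D_3(G).
\]
\end{enumerate}
\end{theorem}

The theorem of \textsc{Hedtke} and \textsc{Murthy} is the case $c=1$ of (2). For nilpotent groups we obtain bounds that hold for all subgroup TPP triples.

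\begin{theorem}\label{th:nil}
Let $G$ be a nonabelian finite nilpotent group of class $c$.
\begin{enumerate}
\item We have $\bg(G)\le|G|^{3/(2+\eps_c)}$.
\item If $c=2$, then
\[
\bg(G)\le\min\Big\{|G|^{6/5},\ \ |G|\cdot[G:Z(G)]^{1/4},\ \ |G|\cdot|G'|,\ \ \tfrac89D_3(G)\Big\}.
\]
Each of these four bounds is attained by some group of class $2$.
\end{enumerate}
\end{theorem}

By (1) we have $\bg(G)^{r/3}\le|G|\le D_r(G)$ for $2\le r\le2+\eps_c$. So subgroup triples in nilpotent groups of bounded class cannot prove $\omega=2$ through \eqref{eq:CU}, whatever the exponents of the groups are. Part (2) lowers \textsc{Murthy}'s exponent $1/2$ to the optimal value $1/4$ and proves the conjecture above for class $2$. The constant $8/9$ is also the largest value of $\bg/D_3$ in the tables of \cite{HM}.

We do not settle the conjecture for arbitrary groups, and we do not claim that our exponents are optimal for $c\ge3$. Example~\ref{ex:dihedral} shows that the savings in theorem~\ref{th:main}(1) and (2) must decrease at least exponentially in $c$.

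Our method is \textsc{Weyl}'s differencing, with the $p$-adic valuation in place of the absolute value. It leads to divisibility statements in the tradition of \textsc{Chevalley--Warning} and \textsc{Ax} \cite{Ax}; see \cite{AM} for results of this type on abelian groups. The use of cubes and the step-by-step factorization in lemma~\ref{lem:cube} are modelled on techniques for nilmanifolds from \cite{HK} and \cite{GT}.

\section{Basic Concepts}

\noindent We first reduce theorem~\ref{th:main} to $p$-groups. The passage to the quotient by the core is known, see \cite[Lem.~2.11]{Murthy}.

\begin{lemma}\label{lem:red}
In the situation of theorem~\ref{th:main} let $K:=\Core_G(S)$. There is a nilpotent subgroup $H$ of $G/K$ of class at most $c$ that contains $N:=S^G/K$ and has a subgroup TPP triple $(S/K,T_1,U_1)$ of ratio at least $\rho$. Moreover $\dm(H)\le\dm(G)$ and $\mu_H(S/K)\le\mu_G(S)$.
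\end{lemma}

\begin{proof}
If $stu\in K$, then $tu\in S$ and hence $t=u=1$. So $T$ and $U$ embed in $G/K$, and the images of $S,T,U$ form a TPP triple of ratio $\rho$. Passing to a quotient or to a subgroup does not increase $\dm$. The same holds for $\mu$ in our situation: in the quotient we replace $S_0$ by $S_0K/K$, and in a subgroup containing $S$ we keep $S_0$. So we may assume $K=1$.

The subgroup $[S,{}_cG]$ is normal in $G$ and lies in $S$, so it is trivial. Hence $S$, and with it $N$, lies in the $c$-th centre of $G$. Put $H:=NT\cap NU$, $T_1:=T\cap H$ and $U_1:=U\cap H$. Then $H=NT_1=NU_1$, and
\[
|G|\ge\frac{|NT|\,|NU|}{|H|}=|H|\cdot[T:T_1]\cdot[U:U_1].
\]
So $(S,T_1,U_1)$ has ratio at least $\rho$ in $H$.

Let $\gamma_i$ denote the terms of the lower central series. Modulo $[N,{}_iH]$ the group $[N,{}_{i-1}H]$ is central in $H$, and $\gamma_i(H)$ commutes with $N$ by the three subgroups lemma. Induction on $i$ therefore gives $\gamma_i(H)\le\gamma_i(T_1)[N,{}_{i-1}H]$. In particular $\gamma_{c+1}(H)\le T_1$. Likewise $\gamma_{c+1}(H)\le U_1$, and $T_1\cap U_1=1$.
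\end{proof}

Every subgroup of a nilpotent group is the direct product of its Sylow subgroups. This shows:

\begin{OB}\label{ob:sylow}
A subgroup TPP triple of a nilpotent group is a direct product of subgroup TPP triples of the Sylow subgroups. The ratio, indices of subgroups, $\mu$, $\dm$ and $D_3$ are multiplicative in this decomposition.
\end{OB}

For a $p$-group we work in $\mathbb Z[\zeta]$, where $\zeta$ is a root of unity of sufficiently large $p$-power order. This ring has only one prime ideal above $p$. Let $v$ be its valuation, with $v(p)=1$ and $v(0)=\infty$. The uniqueness of the prime gives $v(\bar\sigma)=v(\sigma)$, so
\begin{equation}\label{eq:val}
v(\sigma\bar\sigma)=2v(\sigma)\qquad\text{and}\qquad v\Big(\sum\nolimits_i\sigma_i\Big)\ge\min\nolimits_i v(\sigma_i).
\end{equation}

We also need a lower bound for $D_3$.

\begin{lemma}\label{lem:D3}
Every group $G$ satisfies $D_3(G)\ge|G|\sqrt{\dm(G)}$.
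\end{lemma}

\begin{proof}
Let $\chi_i$ be the irreducible characters, and let $\psi$ be one of degree $d:=\dm(G)$. Put $w_{ij}:=d_id_j\langle\chi_i\chi_j,\psi\rangle/d$. These numbers are nonnegative and symmetric. Since $\sum_jd_j\chi_j$ is the regular character, $\sum_jw_{ij}=d_i^2$. If $w_{ij}\ne0$, then $d_id_j\ge d$. Hence
\[
D_3(G)=\sum_{i,j}w_{ij}\,\frac{d_i+d_j}2\ge\sqrt d\,\sum_{i,j}w_{ij}=|G|\sqrt d.\qedhere
\]
\end{proof}

\section{Intersections of Orbits in $p$-Groups}

\noindent In this section we prove part (1) of theorem~\ref{th:main}. It follows from a statement that does not mention the TPP.

\begin{theorem}\label{th:orbit}
Let a $p$-group $P$ of class at most $c$ act transitively on $\Omega$. Let $X\subseteq\Omega$ be an orbit of a subgroup $B$, and let $Y\subseteq\Omega$ be an orbit of a subgroup $A$. Then
\[
v(|X\cap Y|)\ge2\eps_c\,v(|Y|)-v(|\Omega|/|X|).
\]
In particular, $|X\cap Y|=1$ implies $|Y|^{2\eps_c}\le|\Omega|/|X|$.
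\end{theorem}

We begin by describing $X$ through equations. Fix $x_0\in X$ and let $C$ be its stabilizer in $P$. Put $P_j:=\gamma_j(P)$ and $X_j:=P_jX=BP_jx_0$, so that
\[
\Omega=X_1\supseteq X_2\supseteq\dots\supseteq X_{c+1}=X.
\]
The set $E_j:=P_j\cap BCP_{j+1}$ is a subgroup between $P_{j+1}$ and $P_j$. Indeed, if $b,b'\in B$ and $h,h'\in C$ are such that $bh$ and $b'h'$ lie in $P_j$, then $b'h'$ is central modulo $P_{j+1}$ and so $(bh)(b'h')\equiv bb'h'h$. Let $\Gamma_j$ be the abelian group $P_j/E_j$ and define
\[
f_j\colon X_j\to\Gamma_j,\qquad bzx_0\mapsto zE_j\qquad(b\in B,\ z\in P_j).
\]
This is well defined, because $bz=b'z'h$ with $h\in C$ implies $zz'^{-1}\equiv b^{-1}b'h$ modulo $P_{j+1}$. From $BCP_{j+1}=BP_{j+1}C$ we get $f_j^{-1}(1)=X_{j+1}$. Also $f_j(zx)=zf_j(x)$ for $z\in P_j$, so all fibres have the same size and
\begin{equation}\label{eq:fibre}
|X_j|=|\Gamma_j|\cdot|X_{j+1}|.
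\end{equation}

\begin{defi}[cube]
A \emph{$D$-cube} is a family $(x_J)$, indexed by the subsets $J$ of $\{1,\dots,D\}$, of the form $x_J=g_0\big(\prod_{i\in J}g_i\big)y$ with $g_0,\dots,g_D\in P$ and $y\in\Omega$. The product is taken in increasing order.
\end{defi}

On its domain, $f_j$ behaves like a polynomial of degree at most $2^{j-1}$:

\begin{lemma}\label{lem:cube}
If $D>2^{j-1}$ and all points of a $D$-cube $(x_J)$ lie in $X_j$, then $\prod_Jf_j(x_J)^{(-1)^{|J|}}=1$.
\end{lemma}

\begin{proof}
We work in the group of all maps from the subsets of $\{1,\dots,D\}$ to $P$, with pointwise multiplication. For $g\in P$ and a subset $I$ let $g^{(I)}(J):=g$ if $I\subseteq J$, and $g^{(I)}(J):=1$ otherwise. Then
\begin{equation}\label{eq:comm}
[g^{(I)},h^{(I')}]=[g,h]^{(I\cup I')}.
\end{equation}
Define
\[
R_i:=\langle g^{(I)}: g\in P,\ |I|\le2^{i-1}\rangle,\qquad
Q_i:=\langle g^{(I)}: k\ge i,\ g\in P_k,\ |I|\le2^{k-1}\rangle .
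\]
For $k\ge i$ we have $2^{i-1}+2^{k-1}\le2^k$. So by \eqref{eq:comm} the commutator of a generator of $R_i$ with a generator of $Q_i$ lies in $Q_{i+1}$. Since $Q_{i+1}\le Q_i\le\langle R_i,Q_{i+1}\rangle$, it follows that $R_i$ normalizes $Q_{i+1}$ and that $Q_i/Q_{i+1}$ is central in $R_iQ_{i+1}/Q_{i+1}$. In particular each $e\in Q_i$ satisfies
\begin{equation}\label{eq:normal}
e\equiv\prod_{|I|\le2^{i-1}}z_I^{(I)}\pmod{Q_{i+1}}\qquad\text{for suitable }z_I\in P_i.
\end{equation}
The maps in $Q_{i+1}$ take their values in $P_{i+1}$, so $e(J)\equiv\prod_{I\subseteq J}z_I$ modulo $P_{i+1}$.

We claim that for $i=1,\dots,j$ there is an $e_i\in Q_i$ with $x_J\in Be_i(J)x_0$ for all $J$. For $i=1$ write $y=gx_0$ and take $e_1:=g_0^{(\emptyset)}g_1^{(\{1\})}\cdots g_D^{(\{D\})}g^{(\emptyset)}$.

Let $i<j$ and write $e_i$ as in \eqref{eq:normal}. All $x_J$ lie in $X_{i+1}$, so $e_i(J)\in E_i$ for all $J$. Evaluating at $J=I$ and using induction on $|I|$, we find $z_I\in E_i$ for all $I$. Changing $z_I$ modulo $P_{i+1}$ preserves \eqref{eq:normal}, so we may assume $z_I=b_Ih_I$ with $b_I\in B$ and $h_I\in C$. List the sets in \eqref{eq:normal} as $I_1,\dots,I_n$ and define two elements of $R_i$ by
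\[
\mathbf b:=b_{I_1}^{(I_1)}\cdots b_{I_n}^{(I_n)},\qquad\mathbf h:=h_{I_n}^{(I_n)}\cdots h_{I_1}^{(I_1)}.
\]
Each $z_I^{(I)}$ is central modulo $Q_{i+1}$. Collecting $\mathbf b\mathbf h$ from the middle outwards therefore gives $e_i=\mathbf b\mathbf hq$ with $q\in Q_{i+1}$. Put $e_{i+1}:=\mathbf hq\mathbf h^{-1}\in Q_{i+1}$. Then $e_i=\mathbf be_{i+1}\mathbf h$. Since $\mathbf b(J)\in B$ and $\mathbf h(J)$ fixes $x_0$, the claim holds for $i+1$.

Finally write $e_j$ as in \eqref{eq:normal}. Then $f_j(x_J)=\prod_{I\subseteq J}z_IE_j$. In the alternating product $z_IE_j$ has the exponent $\sum_{J\supseteq I}(-1)^{|J|}$, which is $0$ because $|I|<D$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{th:orbit}]
Put $\delta_1:=1$ and $\delta_{j+1}:=2^{-(2^{j-1}+1)}\delta_j$, so that $\delta_{c+1}=2\eps_c$. We show by induction on $j$ that
\begin{equation}\label{eq:ind}
v(|O\cap X_j^m|)\ge\delta_j\,v(|Y|)-m\,v(|\Omega|/|X_j|)
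\end{equation}
for every $m\ge1$ and every orbit $O$ of the diagonal action of $A$ on $Y^m$. The theorem is the case $j=c+1$, $m=1$. For $j=1$ the inequality holds because $|Y|$ divides $|O|$.

Assume \eqref{eq:ind} for $j$. For a character $\chi$ of $\Gamma_j$ let $\varphi_\chi$ be $\chi\circ f_j$ on $X_j$ and $0$ elsewhere on $\Omega$. The mean of the $\varphi_\chi$ is the indicator function of $X_{j+1}$. Hence
\begin{equation}\label{eq:expand}
|\Gamma_j|^m\cdot|O\cap X_{j+1}^m|=\sum_{\chi_1,\dots,\chi_m}\ \sum_{y\in O}\varphi_{\chi_1}(y_1)\cdots\varphi_{\chi_m}(y_m).
\end{equation}
Let $\sigma=\sum_{y\in O}\Phi(y)$ be one of the inner sums. Then $\sigma\bar\sigma$ is the sum of $\Phi(y)\overline{\Phi(y')}$ over $O\times O$. By \eqref{eq:val} there is a single $A$-orbit in $O\times O$ on which this sum has valuation at most $2v(\sigma)$. It is the orbit of a pair $(y,ay)$ with $a\in A$.

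We perform this step $D:=2^{j-1}+1$ times, each time on the orbit found last. The result is the $A$-orbit $O'\subseteq Y^{2^Dm}$ of a family $\big((\prod_{i\in J}a_i)y\big)_J$, where $a_1,\dots,a_D\in A$ and $y\in O$, such that
\[
2^Dv(\sigma)\ge v\Bigg(\sum_{(y_J)\in O'}\ \prod_{|J|\text{ even}}\Phi(y_J)\prod_{|J|\text{ odd}}\overline{\Phi(y_J)}\Bigg).
\]
Every element of $O'$ is a $D$-cube in each of the $m$ coordinates. By lemma~\ref{lem:cube} a summand equals $1$ if all its $2^Dm$ points lie in $X_j$, and otherwise it is $0$. So the sum is $|O'\cap X_j^{2^Dm}|$. The induction hypothesis for $O'$, divided by $2^D$, gives
\[
v(\sigma)\ge\delta_{j+1}\,v(|Y|)-m\,v(|\Omega|/|X_j|).
\]
With \eqref{eq:expand} and \eqref{eq:fibre} this proves \eqref{eq:ind} for $j+1$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{th:main}(1)]
By lemma~\ref{lem:red} and observation~\ref{ob:sylow} we may assume that $G$ is a $p$-group of class at most $c$. Choose $S_0\unlhd S$ with $\mu_G(S)=k\ell$, where $M:=N_G(S_0)$, $k:=[G:M]$ and $\ell:=[S:S_0]$. Put
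\[
L:=\frac{k\ell}{\rho}=\frac{|G|^2}{|M||S_0||T||U|}.
\]
We apply theorem~\ref{th:orbit} twice. Both times $\Omega=P/C$, and $X$ and $Y$ are the orbits of the coset $C$.

First let $P:=G\times G$ and $C:=\{(g,h)\in M\times M:gS_0=hS_0\}$. Let $B:=T\times U$ and let $A$ be the diagonal subgroup. If $(t,u)C=(g,g)C$, then $t^{-1}u\in S_0$, and the TPP gives $t=u=1$. Hence $|X\cap Y|=1$ and $|X|=|T||U|$. Since $|C|=|M||S_0|$ and $|Y|=k$, we get $k^{2\eps_c}\le L$.

Next let $P:=M$, $C:=S_0(U\cap M)$, $B:=T\cap M$ and $A:=S$. If $tC=sC$, then $t\in SU$ and so $t=1$. Hence $|X\cap Y|=1$ and $|X|=|T\cap M|$. From $S\cap U=1$ we get $S\cap C=S_0$, that is, $|Y|=\ell$. Therefore
\[
\ell^{2\eps_c}\le\frac{|M|}{|S_0||U\cap M||T\cap M|}\le\frac{k^2|M|}{|S_0||T||U|}=L.
\]
Together these give $L\ge(k\ell)^{\eps_c}$, which is the assertion.
\end{proof}

\section{Bounds in Terms of Character Degrees}

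\noindent If $S$ lies in an abelian normal subgroup, much less differencing is needed. For a group $R$ acting on $\Omega$ from the right and a function $F\colon\Omega\to\mathbb C^\times$ put $\Delta_rF(x):=F(xr)/F(x)$.

\begin{lemma}\label{lem:weyl}
Let $R$ act transitively on $\Omega$, let the values of $F$ be roots of unity of $p$-power order, and let $c\ge1$. If $\Delta_{r_0}\cdots\Delta_{r_c}F=1$ for all $r_0,\dots,r_c\in R$, then $\sigma:=\sum_{x\in\Omega}F(x)$ satisfies $v(\sigma)\ge2^{1-c}v(|\Omega|)$.
\end{lemma}

\begin{proof}
By transitivity all $c$-fold differences of $F$ are constant. For $c=1$ this gives $\sigma=(\Delta_rF)\sigma$ for all $r$, so either $\sigma=0$ or $F$ is constant. For $c>1$, all $c$-fold differences of $(x,y)\mapsto F(x)/F(y)$ under the diagonal action equal $1$. The length of each orbit in $\Omega\times\Omega$ is a multiple of $|\Omega|$. Induction and \eqref{eq:val} give $2v(\sigma)\ge2^{2-c}v(|\Omega|)$.
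\end{proof}

\begin{lemma}\label{lem:char}
Let $(S,T,U)$ be a subgroup TPP triple of ratio $\rho$ in a $p$-group $P$ of class at most $c$, and let $S\le N$ for an abelian normal subgroup $N$. Then some linear character $\chi$ of $N$ is trivial on $S$ and has a $P$-orbit of length $d$ with
\[
\rho\le d^{\,1-2^{1-c}}.
\]
If $c=2$, then also $\rho\le[N:S]$.
\end{lemma}

\begin{proof}
The group $T\times U$ acts on $P/N$ by $xN\mapsto txu^{-1}N$. The stabilizer of the identity is $R:=\{(t,u):tu^{-1}\in N\}$, and its index is at most $[P:N]$. Hence $\rho\le\rho':=|R|/[N:S]$.

For $r=(t,u)\in R$ and $n\in N$ put $\kappa(r):=tu^{-1}$ and $r\cdot n:=tnt^{-1}$. Then
\begin{equation}\label{eq:cocycle}
\kappa(xr)=\kappa(x)\,(x\cdot\kappa(r))\qquad(x,r\in R).
\end{equation}
By the TPP, $\kappa(r)\in S$ holds only for $r=1$. Summing over the characters of $N/S$ we get
\[
[N:S]=\sum_\chi\sigma_\chi,\qquad\text{where}\quad\sigma_\chi:=\sum_{r\in R}\chi(\kappa(r)).
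\]
Fix $\chi$ with $v(\sigma_\chi)\le v([N:S])$, and put $F:=\chi\circ\kappa$. Let $R_\chi$ be the stabilizer of $\chi$ in $R$ and let $d':=[R:R_\chi]$. Then $d'\le d$, the length of the $P$-orbit of $\chi$.

By \eqref{eq:cocycle} we have $F(rx)=F(r)F(x)$ for $r\in R_\chi$. Since $\sigma_\chi\ne0$, this forces $F=1$ on $R_\chi$. Thus $F$ is a function on the set $\Omega$ of cosets $R_\chi x$, and so is $F_n(x):=\chi(x\cdot n)$ for each $n\in N$. We compute
\[
\Delta_rF=F_{\kappa(r)}\qquad\text{and}\qquad\Delta_rF_n=F_{(r\cdot n)n^{-1}}.
\]
So each $(c+1)$-fold difference of $F$ equals $F_n$ for some $n\in[N,{}_cP]=1$. As $\sigma_\chi=|R_\chi|\sum_{x\in\Omega}F(x)$, lemma~\ref{lem:weyl} yields
\[
v([N:S])\ge v(\sigma_\chi)\ge v(|R|)-(1-2^{1-c})\,v(d').
\]
This means $\rho'\le(d')^{1-2^{1-c}}$. For $c=2$ it follows that $(\rho')^2\le d'\le|R|=\rho'[N:S]$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{th:main}(2) and (3)]
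Let $K$, $H$ and $N$ be as in lemma~\ref{lem:red}. In (2) the group $N$ is abelian, and we apply lemma~\ref{lem:char} to each Sylow subgroup $P$ of $H$. By \textsc{Clifford}'s theorem an irreducible character of $P$ above $\chi$ has degree at least $d$. So $d\le\dm(P)$, and observation~\ref{ob:sylow} gives (2).

Now let $c=2$ and $\bar S:=S/K$. Then $Z:=[\bar S,G/K]$ is central in $G/K$, and $N=\bar SZ$. The group $\bar S$ has trivial core, so $\bar S'\le\bar S\cap Z=1$. Thus $N$ is abelian. Part (2) gives $\rho\le\sqrt{\dm(G)}$, and lemma~\ref{lem:D3} gives $|S||T||U|\le D_3(G)$. The last statement of lemma~\ref{lem:char} gives $\rho\le[N:\bar S]=[S^G:S]$.

For the remaining bound we pass to a Sylow subgroup $P$ of $H$ and write $S,N,Z$ for the corresponding Sylow subgroups of $\bar S,N,Z$. It suffices to show $d\le\mu_P(S)$ in lemma~\ref{lem:char}. Since $P$ has class at most $2$, the map
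\[
\theta\colon g\mapsto\big(s\mapsto\chi([s,g])\big)
\]
is a homomorphism from $P$ to the character group of $S$. Its kernel is the stabilizer of $\chi$, because $N=SZ$ and $Z$ is central. If $g$ normalizes $S_0\le S$, then $[S_0,g]\subseteq S$, so $\theta(g)$ is trivial on $S_0$. Hence $d=|\theta(P)|\le[P:N_P(S_0)]\cdot[S:S_0]$.
\end{proof}

This gives a further filter for the brute-force search in \cite{HM}.

\begin{OB}
A search for subgroup TPP triples of size greater than $D_3(G)$ may discard every subgroup $S$ with $[S,G,G]\le S$.
\end{OB}

\section{On the TPP Subgroup Capacity of Nilpotent Groups}

\noindent Here we prove the inequalities of theorem~\ref{th:nil}. The cases of equality follow in section~\ref{sec:ex}.

In a group of class $c$, theorem~\ref{th:main} applies to each member of a triple. Since $\mu_G(S)\le|S|$, multiplying the three bounds gives $\rho^3\le(|S||T||U|)^{1-\eps_c}$. This is theorem~\ref{th:nil}(1). For $c=2$ we may replace $\eps_c$ by $1/2$, which gives $|G|^{6/5}$. The next two bounds follow from theorem~\ref{th:main}(3), because $\dm(G)^2\le[G:Z(G)]$ and $S^G\le SG'$. The last one needs a closer look at the character degrees.

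\begin{theorem}
If $G$ is nonabelian of class $2$, then $\bg(G)\le\frac89D_3(G)$.
\end{theorem}

\begin{proof}
An abelian group has $\bg=D_3$, so by observation~\ref{ob:sylow} we may assume that $G$ is a nonabelian $p$-group. Write $\rho:=\bg(G)/|G|=p^r$. We must show $D_3(G)/|G|\ge\frac98\rho$, and we know $\rho^2\le\dm(G)$. If $r=0$, we use $D_3(G)\ge2|G|-[G:G']\ge\frac32|G|$. If $\rho^2<\dm(G)$, then $\dm(G)\ge2\rho^2$ and lemma~\ref{lem:D3} suffices. So let $r\ge1$ and $\dm(G)=\rho^2$.

Let $\Lambda$ be the character group of $G'$. For $\lambda\in\Lambda$ let $Z_\lambda\le G$ be the radical of the alternating pairing $(x,y)\mapsto\lambda([x,y])$. The irreducible characters above $\lambda$ all have degree $d_\lambda:=[G:Z_\lambda]^{1/2}$ (see \cite[Thm.~2.31]{Isaacs}), and the squares of their degrees add up to $[G:G']$. Hence $D_3(G)/|G|$ is the mean of $d_\lambda$ over $\Lambda$.

Fix $\lambda_0$ with $d_{\lambda_0}=\rho^2$ and put $\lambda^*:=\lambda_0\lambda^{-1}$. From $Z_\lambda\cap Z_{\lambda^*}\le Z_{\lambda_0}$ we get $d_\lambda d_{\lambda^*}\ge\rho^2$, so $d_\lambda+d_{\lambda^*}\ge2\rho$. Call $\lambda$ \emph{tight} if $d_\lambda d_{\lambda^*}=\rho^2$. In that case a comparison of indices shows
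\begin{equation}\label{eq:tight}
Z_\lambda\cap Z_{\lambda^*}=Z_{\lambda_0}\qquad\text{and}\qquad Z_\lambda Z_{\lambda^*}=G.
\end{equation}
If $\lambda$ is not tight, then $d_\lambda$ and $d_{\lambda^*}$ are powers of $p$ with product at least $p\rho^2$, so their sum is at least $3\rho$. If this happens for at least a quarter of all $\lambda$, the mean of $d_\lambda$ is at least $\frac34\rho+\frac14\cdot\frac32\rho=\frac98\rho$.

So assume that more than three quarters of all $\lambda$ are tight. These generate $\Lambda$, and by \eqref{eq:tight} every $Z_\lambda$ contains $Z_{\lambda_0}$. Write $V:=G/Z_{\lambda_0}$ additively. It has order $\rho^4$, and the pairing of $\lambda_0$ is nondegenerate on it. So there are unique endomorphisms $e_\lambda$ of $V$ with $\lambda([x,y])=\lambda_0([e_\lambda x,y])$. They are self-adjoint and satisfy
\[
e_{\lambda\alpha}=e_\lambda+e_\alpha,\qquad e_{\lambda_0}=1,\qquad|e_\lambda V|=d_\lambda^2.
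\]
For tight $\lambda$, \eqref{eq:tight} says that $V=\ker e_\lambda+\ker(1-e_\lambda)$, so $q(\lambda):=e_\lambda^2-e_\lambda$ vanishes. Given $\alpha,\alpha'\in\Lambda$, there is a $\lambda$ such that $\lambda$, $\lambda\alpha$, $\lambda\alpha'$ and $\lambda\alpha\alpha'$ are all tight. Therefore
\[
e_\alpha e_{\alpha'}+e_{\alpha'}e_\alpha=q(\lambda\alpha\alpha')-q(\lambda\alpha)-q(\lambda\alpha')+q(\lambda)=0.
\]
The choice $\alpha=\alpha'=\lambda_0$ shows $2V=0$. Thus $p=2$, the $e_\lambda$ commute, and $q$ is a homomorphism. It vanishes on generators, so all $e_\lambda$ are idempotent.

Decompose $V$ into the common eigenspaces $V_\ell$, where $\ell\colon\Lambda\to\ff_2$ runs through the homomorphisms with $\ell(\lambda_0)=1$. These spaces are mutually orthogonal and hence nondegenerate. So their dimensions $m_\ell$ are even, and $\sum m_\ell=4r$. We have $d_\lambda=2^{x_\lambda}\rho$ with the integer
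\[
x_\lambda=-\tfrac14\sum\nolimits_\ell m_\ell(-1)^{\ell(\lambda)}.
\]
By orthogonality of characters, $x_\lambda^2$ has the mean $\frac1{16}\sum m_\ell^2\ge\frac r2$. Moreover $x_{\lambda^*}=-x_\lambda$, and $\frac12(2^x+2^{-x})\ge1+\frac14x^2$ for all integers $x$. So the mean of $d_\lambda$ is at least $(1+\frac r8)\rho\ge\frac98\rho$.
\end{proof}

\section{Extremal Examples}\label{sec:ex}

\noindent The first example is a version of the constructions with bilinear forms in \cite[Sec.~7]{CU} and \cite[Prop.~2.19]{Murthy}.

\begin{ex}\label{ex:heis}
Let $G:=\ff_q^2\times\ff_q^2\times\ff_q$ with the product
\[
(x,y,z)(x',y',z')=(x+x',\,y+y',\,z+z'+x\cdot y').
\]
Let $\nu$ be the norm form of $\ff_{q^2}$ over $\ff_q$, regarded as a quadratic form on $\ff_q^2$. Define the matrix $W$ by $\nu(x+x')=\nu(x)+\nu(x')+x\cdot Wx'$. Then
\[
S:=\{(x,Wx,\nu(x))\},\qquad T:=\{(0,y,0)\},\qquad U:=\{(x,0,0)\}
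\]
are subgroups of order $q^2$. We have $T\cap U=1$ and $TU=\{(x,y,0)\}$. Since $\nu$ vanishes only at $0$, also $S\cap TU=1$. So this is a TPP triple of size $q^6=|G|^{6/5}$ and ratio $q$. Here $[G:Z(G)]=q^4$ and $|G'|=q$, so the first three bounds of theorem~\ref{th:nil}(2) are attained. Because $\dm(G)\le q^2$, $\mu_G(S)\le q^2$ and $[S^G:S]\le q$, the three bounds for $\rho$ in theorem~\ref{th:main}(3) are attained too.
\end{ex}

\begin{ex}
For $q=2$ the group of example~\ref{ex:heis} is the quotient of the direct product $\tilde G$ of two dihedral groups of order $8$ by a central subgroup of order $2$. The subgroups $T$ and $U$ lift isomorphically to $\tilde G$. Together with the full preimage of $S$ these lifts form a TPP triple of size $128=\frac89\cdot12^2=\frac89D_3(\tilde G)$. This is the first entry of \cite[Table~2]{HM}, and it completes the proof of theorem~\ref{th:nil}.
\end{ex}

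\begin{ex}\label{ex:dihedral}
Let $c\ge2$ and $n:=2^c-1$. Let $G$ be the direct product of the $n$ dihedral groups $\langle r_i,a_i:r_i^{2^c}=a_i^2=(a_ir_i)^2=1\rangle$. It has class $c$, and $N:=\langle r_1,\dots,r_n\rangle$ is an abelian normal subgroup of index $2^n$. Put
\[
S:=\Big\{\prod\nolimits_ir_i^{x_i}:\sum\nolimits_ix_i\equiv0\bmod2^c\Big\},\quad T:=\langle a_1,\dots,a_n\rangle,\quad U:=\langle a_1r_1,\dots,a_nr_n\rangle.
\]
A product $tu$ lies in $N$ only if $t$ and $u$ involve the same set $I$ of indices, and then $tu=\prod_{i\in I}r_i$. As $|I|<2^c$, this lies in $S$ only for $I=\emptyset$. So $(S,T,U)$ is a TPP triple of ratio $2^{n-c}$. Here $S^G\le N$, $\dm(G)=2^n$ and $\mu_G(S)\le2^n$. Hence neither $\eps_c$ in theorem~\ref{th:main}(1) nor $2^{1-c}$ in theorem~\ref{th:main}(2) can be replaced by a number greater than $c/(2^c-1)$.
\end{ex}

\end{document}
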